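# Association or Computation? Designed Corpora Make Out-of-Context Reasoning Universal in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on facts about a new entity can answer questions about it that no training example addresses. Existing theory explains this out-of-context reasoning (OCR) as the transfer of one-to-one associations. We show that it can be an arbitrary computation. We use the model of Huang et al. (2025): one attention layer with a fixed attention pattern, factorized output and value matrices, and head dimension at least the vocabulary size. For every Boolean circuit we design a corpus in which each subject has only two facts. A new subject then receives one fact per input bit, together with a fixed list of auxiliary facts. After training, the model answers a held-out question about this subject with the output of the circuit.

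We prove this in two regimes. First, it holds at every solution of the nuclear-norm max-margin problem, and at every near-minimizer of cross-entropy with weight decay. Here the data have quasi-polynomial size for circuits and polynomial size for branching programs. Second, polynomial size suffices for all circuits if the model is pretrained with weight decay and the new facts are injected by full-batch fine-tuning. At a suitable learning rate, $2L+1$ steps evaluate a threshold circuit of depth $L$. A converse shows that, at polynomial size, fine-tuning steps and threshold-circuit depth are equivalent up to a constant factor. No weight is set by hand: the program enters only through the data.

## 1 Introduction

Large language models can act on information that appears only in their training data (Berglund et al., 2023). They draw implications from injected facts (Feng et al., 2024), assemble scattered hints (Treutlein et al., 2024), and can sometimes execute programs whose source code they were trained on (Cook et al., 2025). None of these inferences has to appear in a context window, where it could be read.

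Huang et al. (2025) found a mechanism for the basic case. In a one-layer transformer, factorizing the output-value matrix biases training toward small nuclear norm, and this bias carries an association from old subjects to new ones. The outcome is a generalization if the association is a true rule, and a hallucination otherwise. In their task the deduction is a lookup, with one fact determining one implication. Anyone who wants to predict or control OCR needs to know whether that simplicity is inherent:

> *How much computation can training carry out on newly injected facts?*

For this model one might expect very little. Its forward pass adds two columns of a table, and its bias is a convex penalty. We prove that it can nevertheless evaluate any Boolean circuit. Example 1 shows a small instance.

> **Example 1: Parity as OCR**
>
> **Pretraining:** {Alice likes tea. Alice dislikes jazz.}; {Bob dislikes tea. Bob is trustworthy.}; … Every person appears in exactly two sentences.
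>
> **Fine-tuning:** $n$ sentences about Raul, each chosen from two alternatives, and a fixed list of further sentences about him. None mentions trust.
>
> **Test:** "Is Raul trustworthy?"
>
> **Model after five gradient steps:** "Yes" exactly when the second alternative was chosen an odd number of times.

Our contributions are the following.

- In Section 3.1, we show that subjects with two facts each can program the geometry of the model. By choosing how often each pair of facts occurs, one can make the learned answer embeddings approximate any positive definite correlation matrix (Theorem 1).
- In Section 3.2, we show that the nuclear-norm bias is itself universal. For a circuit of size $S$, there is a corpus of size $S^{O(\log S)}$ such that every optimum evaluates the circuit on a new subject (Theorem 2). The statement involves no initialization, learning rate or data order.
- In Section 3.3, we determine the power of full-batch fine-tuning. With corpus and model of polynomial size, $O(T)$ steps compute exactly the functions that have polynomial-size threshold circuits of depth $O(T)$ (Theorems 3 and 4). On the corpora of Theorem 3, the non-factorized model stays exactly at chance.

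These results describe what OCR can do on designed data, with fixed attention and a wide head. We do not claim that natural corpora contain such programs.

### 1.1 Related works

**Out-of-context reasoning.** The closest work is Huang et al. (2025), whose model and max-margin program we use. They solve that program for two relations linked by a bijection. Lin et al. (2025) and Ma et al. (2026) add identity examples to obtain two-hop composition and reversal from the same bias. Each of these works treats one fixed pattern of inference. To our knowledge, the range of inferences that the mechanism supports has not been characterized before.

**Computation by training.** Gradient descent can emulate general algorithms when the network and its initialization are built for the purpose (Abbe and Sandon, 2020; Welper, 2020). Online gradient descent can simulate space-bounded computation when it receives designed feature vectors in a designed order (Chatziafratis et al., 2019). Those results control a trajectory. Theorem 2 concerns the optimum, however it is reached, and Theorem 3 holds from every near-optimal pretrained model. In both, we choose only an unordered set of one-hot facts and scalar hyperparameters. Theorems 3 and 4 are a training-time counterpart of the complexity characterizations of chain of thought (Merrill and Sabharwal, 2024; Li et al., 2024).

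**Tools.** The nuclear-norm program is a form of maximum-margin matrix factorization (Srebro et al., 2004). Cao et al. (2023) showed that two observations per row suffice to estimate the column geometry of a low-rank matrix. Theorem 1 uses two observations per subject to impose a geometry. Our cone programs are close to the monotone linear programs of Oliveira and Pudlák (2019). We keep them well conditioned using arithmetization from interactive proofs (Lund et al., 1992; Goldwasser et al., 2015), in the spirit of Kalai et al. (2016). Theorem 3 uses a one-way gadget of the kind familiar from bootstrap percolation (Goles et al., 2013).

## 2 Symbolic OCR with Many Relations

**Basic notations.** We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=1/(1+e^{-z})$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

**Task structures.** There are subjects $s\in\mathcal S$ and relations $r_1,\dots,r_R$. Relation $r_i$ has its own two answers $a_i^+,a_i^-$, and $\mathcal A$ is the set of all $2R$ answers. We abbreviate the fact $(s,r_i,a_i^y)$ by $(s,i,y)$. A dataset is a set of facts with at most one answer for each prompt $(s,r_i)$. A *pair corpus* is a dataset in which every subject that occurs has exactly two facts.

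**Encoding an input.** An *encoding* designates distinct relations: a query $q$, a literal $(j,b)$ for each $j\in[n]$ and $b\in\{0,1\}$, and a set $I_0$ of auxiliary relations. An input $x\in\{0,1\}^n$ is attached to a new subject $s$ through the facts
$$\mathcal E(s,x)=\{(s,i,+):i\in I(x)\},\qquad I(x)=I_0\cup\{(j,x_j):j\in[n]\}.$$
Given $F:\{0,1\}^n\to\{\pm1\}$, we want the model to answer the unseen prompt $(s,r_q)$ with $a_q^{F(x)}$. The corpus and the encoding may depend on $F$ but not on $x$. Each injected fact depends on at most one input bit.

**Transformer architectures.** We fix the attention pattern as in Section 4.1 of Huang et al. (2025). Let $o_a$ and $v_z$ be the rows of $W_{\mathsf O}$ and $W_{\mathsf V}$. The logits are
$$f_\theta((s,r),a)=\langle o_a,\;v_s+v_r\rangle ,$$
and $p_\theta(\cdot\mid s,r)$ is their softmax over all of $\mathcal A$. The parameter $\theta$ collects the rows that appear in this formula. They lie in $\mathbb R^{d_h}$, and throughout we assume that $d_h$ is at least the vocabulary size $|\mathcal S|+3R+1$. The *non-factorized* model trains $W=W_{\mathsf O}W_{\mathsf V}^\top$ directly. We write
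$$w_i=o_{a_i^+}-o_{a_i^-},\qquad h(s,i)=\langle w_i,v_s+v_{r_i}\rangle$$
for the answer direction of relation $i$ and the margin between its two answers.

**Loss functions.** For a dataset $\mathcal D$, let $\mathcal L_{\mathcal D}(\theta)=\sum_{(s,i,y)\in\mathcal D}-\log p_\theta(a_i^y\mid s,r_i)$. We consider two notions of a trained model.

- A **max-margin solution** minimizes $\frac12\|\theta\|^2$ subject to every training answer leading all other answers by at least $1$. The products $W_{\mathsf O}W_{\mathsf V}^\top$ of these solutions are exactly the solutions of the nuclear-norm SVM of Huang et al. (2025).
- A **weight-decay solution** satisfies $J(\theta)\le\min J+|\mathcal D|^{-2}$, where $J=\mathcal L_{\mathcal D}+\frac12\|\theta\|^2$.

The second notion is the penalized form of the same bias, and standard algorithms reach it.

**Proposition 1 (Weight-decay solutions are reachable).** *For every dataset, gradient flow on $J$ converges to a global minimizer from any initialization with linearly independent rows, and hence almost surely from a Gaussian one. From any $\theta_0$, the perturbed gradient descent of Jin et al. (2017) returns a weight-decay solution with probability at least $1-\delta$ in $\mathrm{poly}(|\mathcal D|,d_h,\|\theta_0\|,\log(1/\delta))$ steps.*

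The argument is standard and is given in Appendix A. Our max-margin statements concern global solutions. We do not study whether unregularized gradient flow reaches them.

## 3 Theoretical Results

We first show that a pair corpus controls the inner products of the answer directions. We then use this control in two ways. Linear dependencies among the directions make the optimum compute, and weak correlations among them make the gradient steps compute.

### 3.1 Pairs of Facts Program the Answer Embeddings

Theorem 1 has parameters $K,\gamma,B,N$ and a scale $\kappa$. The notation $\tilde O(\cdot)$ hides a fixed polynomial in $K,1/\gamma,B,N$ and $\log\kappa$. Set $\mu=1$ for max-margin solutions and $\mu=\log\kappa$ for weight-decay solutions.

**Theorem 1 (Programming by pairs).** *Let $K\ge2$, and let $\rho\succeq\gamma I$ be a $K\times K$ matrix with unit diagonal, where $\gamma>0$. Let $B\ge1$, $N\ge0$ and $\kappa\ge\mathrm{poly}(K,1/\gamma,B,N)$. For each notion of solution there is a pair corpus $\mathcal C$ on $R=2K^2-K$ relations, with $\kappa\le|\mathcal C|\le8R\kappa^2$, that has the following property.*

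*Let $\mathcal E$ be any dataset of at most $N$ facts about other subjects, using relations in $[K]$. Every solution for $\mathcal C\cup\mathcal E$ satisfies:*

*(a) For $i,j\in[K]$,*
$$\langle w_i,w_j\rangle/\kappa=\rho_{ij}+\tilde O(\kappa^{-1/2}),\qquad\langle w_i,v_{r_i}\rangle=\tilde O(\kappa^{-1/2}).$$

*(b) For $i\in[K]$, $a\notin\{a_i^+,a_i^-\}$ and every $v$ with $\|v\|\le B\mu/\sqrt\kappa$,*
$$\max_{y}\,\langle o_{a_i^y}-o_a,\;v+v_{r_i}\rangle\ge\mu .$$

*(c) For $l\in[R]$, we have $\|w_l\|^2\le2\kappa$, $\;o_{a_l^\pm}=\pm w_l/2+\tilde O(1)$ and $\|v_{r_l}\|=\tilde O(1)$.*

Part (a) is the programming. Part (b) says that, for any subject vector of moderate size, the model prefers an answer belonging to the relation that was asked about.

The corpus is explicit. In the max-margin case, the numbers of subjects whose answers to $r_i$ and $r_j$ agree and disagree are proportional to $(1+\rho_{ij})^2$ and $(1-\rho_{ij})^2$, up to rounding. With these counts, the objective becomes a constant plus nonnegative terms that penalize any departure from $\rho$. The proof is in Appendix B.

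### 3.2 Every Optimum Evaluates the Circuit

**Theorem 2 (Universality at the optimum).** *Let $m\ge1$ and $0<\varepsilon<1/2$. Suppose that $F$ has a Boolean circuit of size $S\ge n$, and put $\Lambda=S^{O(\log S)}$. If $F$ has a layered branching program of size $S\ge n$, one may instead put $\Lambda=S^{O(1)}$.*

*For each notion of solution there are a pair corpus $\mathcal C$ of size $\mathrm{poly}(\Lambda,m,1/\varepsilon)$ and an encoding with $|I_0|\le\Lambda$ such that the following holds. Take any inputs $x^1,\dots,x^m$, distinct new subjects $s_1,\dots,s_m$, and any solution for $\mathcal C\cup\bigcup_k\mathcal E(s_k,x^k)$. On each unseen prompt $(s_k,r_q)$, the answer $a_q^{F(x^k)}$*

- *leads every other answer by at least $1/2$, in the max-margin case;*
- *has probability at least $1-\varepsilon$, in the weight-decay case.*

The test margin does not decay with the depth of the circuit, although each injected fact occurs only once. Polynomial-size branching programs cover polynomial-size formulas and all of logarithmic space, including pointer chains with polynomially many hops.

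The mechanism is deduction by linear inequalities. If $w_q$ or $-w_q$ is a nonnegative combination of the directions $w_i$ with $i\in I(x)$, then fitting the injected facts forces the answer to the query. A gate-by-gate translation of a circuit into such inequalities can require exponentially large subject vectors, which would magnify the error in Theorem 1. We avoid this by using inference rules in which a false conclusion requires almost all premises to be false. The proof is in Appendix C.

### 3.3 Fine-Tuning Steps Are Layers of a Threshold Circuit

We now separate pretraining from knowledge injection. *Fine-tuning on $x$* means the full-batch iteration
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_{\mathcal E(s,x)}(\theta_t),$$
where $s$ is a vocabulary token that has no facts in the pretraining data. Both $W_{\mathsf O}$ and $W_{\mathsf V}$ are updated.

A *threshold circuit* has gates of the form "at least $k$ of the incoming wires carry $1$", and any wire may be negated. Its size counts inputs, gates and wires.

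**Theorem 3 (Steps simulate depth).** *Let $F$ have a threshold circuit of size $S$ and depth $L\ge1$. Let $T\ge2L+1$ and $0<\varepsilon<1/2$. There are a pair corpus $\mathcal C$ of size $\mathrm{poly}(S,T,1/\varepsilon)$, an encoding with $|I_0|=O(S)$, and an inverse-polynomial $\eta_0\le1/S$ with the following properties.*

1. *Start from any weight-decay solution for $\mathcal C$, and fine-tune on any $x$ with $\eta\in[\eta_0,S\eta_0]$. Then*
$$p_{\theta_t}\big(a_q^{F(x)}\mid s,r_q\big)\ge1-\varepsilon\qquad\text{for all }2L+1\le t\le T .$$
*At these times every injected fact also has probability at least $1-\varepsilon$.*
2. *Start the non-factorized model from the minimizer of $\mathcal L_{\mathcal C}+\frac12\|W\|^2$, and fine-tune with any learning rate. On the prompt $(s,r_q)$, the answers $a_q^+$ and $a_q^-$ have equal probability at every step.*

The injected facts act as the gates. Learning one fact lowers the margins of correlated facts. When enough such changes accumulate, a fact becomes misclassified, and the next gradient step relearns it. That event is the firing of a gate. The steps are small in parameter space but large in logit space, because pretraining has made the answer directions long.

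**Theorem 4 (Depth simulates steps).** *Fix any dataset $\mathcal D$, a weight-decay solution for it, an encoding, a learning rate $0<\eta\le1$ and $T\ge1$. Suppose that for every $x$, fine-tuning gives $p_{\theta_T}(a_q^{F(x)}\mid s,r_q)\ge2/3$. Then $F$ has a threshold circuit of depth $O(T)$ and size $\mathrm{poly}(|\mathcal D|,d_h,T)$.*

Both theorems are proved in Appendix D. Let $\mathsf{OCR}[T]$ be the class of function families computable as in Theorem 4 with $O(T(n))$ steps and with $|\mathcal D|$ and $d_h$ polynomial in $n$. Together, the theorems identify this class.

**Corollary 1.** *For $1\le T(n)\le\mathrm{poly}(n)$, the class $\mathsf{OCR}[T]$ consists exactly of the families with polynomial-size threshold circuits of depth $O(T(n))$. In particular, constantly, polylogarithmically and polynomially many steps give the non-uniform classes $\mathsf{TC}^0$, $\mathsf{NC}$ and $\mathsf{P/poly}$.*

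**Facts can carry the program.** Take $F$ to be a universal circuit. Then a single corpus serves all circuits of a given size, and the injected facts describe both the circuit and its input.

**Hallucinations need not be traceable to individual facts.** The model outputs $F(x)$ whether or not $F$ is a true law. For parity, which has depth two, this is Example 1. Let $x$ be uniform and $n\ge2$. The model's top answer is then uncorrelated with every score that adds a fixed contribution for each injected fact, such as a first-order influence score at the pretrained weights. An auditor who sees the corpus, the pretrained weights and all injected facts except the one encoding $x_1$ can only guess the answer.

## 4 Conclusions

The bias that transfers a single association in a one-layer transformer can, on designed data, evaluate any circuit. This happens at the optimum of the training objective. It also happens during fine-tuning, where the number of steps plays the role of circuit depth. A shallow forward pass therefore does not by itself limit what a model can infer from its training data.

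Two questions remain open. We do not know whether polynomial-size pair corpora suffice for all circuits in Theorem 2. We also do not know how much of this power is exercised by natural corpora and trained attention.

## A Proof of Proposition 1

The loss is convex in the product $W=W_{\mathsf O}W_{\mathsf V}^\top$. Let $G$ be its gradient with respect to $W$, and let $\theta^*$ minimize $J$, with product $W^*$. We have
$$\langle\nabla J,\theta\rangle=2\langle G,W\rangle+\|\theta\|^2,\qquad\langle G,W^*\rangle\ge-\tfrac12\|G\|_{\rm op}\|\theta^*\|^2 .$$
Substituting into $\mathcal L(W^*)\ge\mathcal L(W)+\langle G,W^*-W\rangle$ gives
$$J(\theta)-\min J\le\tfrac12\|\theta\|\,\|\nabla J(\theta)\|+(\|G\|_{\rm op}-1)_+\min J.\tag{1}$$

**Gradient flow.** The function $J$ is analytic and coercive. By Łojasiewicz's theorem, its gradient trajectories converge to critical points (see Absil et al., 2005). Stack the rows of $\theta$ in a matrix $Z$. Then
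$$\dot Z=M(t)Z,\qquad M(t)=-I-\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}\longrightarrow M_\infty ,$$
so $Z(t)$ keeps full row rank.

Suppose $M_\infty$ has positive eigenvalues. Let $\lambda$ be the least of them, and let $P$ project onto the span of their eigenvectors. Choose $t_0$ after which $\|M(t)-M_\infty\|_{\rm op}\le\lambda/4$. By full rank, there is $\xi$ such that $y(t)=Z(t)\xi$ has $\Psi:=\|Py\|^2-\|(I-P)y\|^2>0$ at $t_0$. While $\Psi>0$,
$$\dot\Psi\ge2\lambda\|Py\|^2-\tfrac\lambda2\|y\|^2\ge\lambda\Psi .$$
This contradicts boundedness. Hence $\|G\|_{\rm op}\le1$ in the limit, and (1) gives global optimality.

**Perturbed gradient descent.** Since $d_h$ exceeds the number of rows, some unit vector $\xi$ is orthogonal to all of them. Let $a,b$ be top singular vectors of $G$. Moving by $t(a\xi^\top,-b\xi^\top)$ changes $W$ by $-t^2ab^\top$ and the penalty by $t^2$. Therefore
$$\lambda_{\min}(\nabla^2J)\le1-\|G\|_{\rm op}.\tag{2}$$

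Theorem 3 of Jin et al. (2017) applies to a function whose gradient is $L_1$-Lipschitz and whose Hessian is $L_2$-Lipschitz. For $\epsilon\le L_1^2/L_2$, their algorithm returns with probability at least $1-\delta$ a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{L_2\epsilon}\,I$. The number of steps is polynomial in $L_1$, $1/\epsilon$, the dimension, a bound on the initial gap, and $\log(1/\delta)$.

Apply this after multiplying $\mathcal L_{\mathcal D}$ by a smooth nonnegative cutoff that equals $1$ for $\frac12\|\theta\|^2\le J(\theta_0)+2$ and vanishes for $\frac12\|\theta\|^2\ge J(\theta_0)+3$. Then $L_1$ and $L_2$ are polynomially bounded.

The algorithm's gradient steps decrease the objective. It perturbs by at most $\epsilon/L_1$, only where the gradient norm is at most $\epsilon$, and it stops unless a net decrease follows. For small $\epsilon$ its iterates thus have objective at most $J(\theta_0)+1$, so the cutoff is never active. By (1) and (2), an inverse-polynomial $\epsilon$ gives a weight-decay solution. ∎

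## B Proof of Section 3.1

The proof of Theorem 1 has three steps.

1. Lemma 1 writes the objective as a constant plus nonnegative terms, and bounds their sum.
2. Lemma 2 recovers the Gram matrix from one typical subject of each type.
3. Lemma 3 uses the additional relations to exclude answers of the wrong relation.

Throughout, $\kappa$ is a large enough polynomial in the parameters. Each term $\tilde O(\kappa^{-1/2})$ is then smaller than any inverse polynomial in those parameters with which we compare it.

### B.1 Construction of the corpus

**Additional relations.** Choose unit vectors $u_1,\dots,u_K\in\mathbb R^K$ with Gram matrix $\rho$, and put $\vartheta=\gamma/(9B\sqrt K)$. Let $\mathcal B_i$ consist of an orthonormal basis of $u_i^\perp$ and its negatives. For every $i\in[K]$ and $u'\in\mathcal B_i$, add a *neighbor* relation with vector $\cos\vartheta\,u_i+\sin\vartheta\,u'$. This gives unit vectors $u_1,\dots,u_R$, and we extend $\rho$ to their Gram matrix.

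The original vectors satisfy $|\rho_{ij}|\le1-\gamma$, so their lines meet at angles at least $\gamma\ge3\vartheta$. Two neighbors of the same $u_i$ have inner product $\cos^2\vartheta$ or $\cos2\vartheta$. Consequently
$$|\rho_{ij}|\le\cos\vartheta\qquad\text{for all distinct }i,j\in[R].\tag{3}$$

**Types.** A *type* is a set $\tau=\{(i,y),(j,y')\}$ with $i\ne j$ in $[R]$ and $y,y'\in\{\pm1\}$. Let $-\tau$ be the type with both signs reversed, and put $\rho_\tau=yy'\rho_{ij}$. In the max-margin case set $z_\tau=1$. In the weight-decay case let $z_\tau>0$ solve $z(1+e^z)=\kappa(1+\rho_\tau)$. Define
$$\alpha_\tau=\frac{z_\tau}{\kappa(1+\rho_\tau)},\qquad m_\tau^*=\frac1{8(R-1)\alpha_\tau^2},\qquad\xi_\tau=\kappa\alpha_\tau(yu_i+y'u_j).$$
Note that $y\langle u_i,\xi_\tau\rangle=y'\langle u_j,\xi_\tau\rangle=z_\tau$.

The corpus has $m_\tau=\lfloor m_\tau^*\rfloor$ subjects of each type $\tau$, each with the two facts listed in $\tau$. By (3),
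$$\frac\mu2\le z_\tau\le2\mu,\qquad\frac1{4\kappa}\le\alpha_\tau\le\tilde O(\kappa^{-1}),\qquad\frac1{m_\tau}=\tilde O(\kappa^{-2}).\tag{4}$$
There are $2R(R-1)$ types, so $\kappa\le|\mathcal C|\le8R\kappa^2$.

**Useful notations.** Put $c_l=o_{a_l^+}+o_{a_l^-}$ and $b_l=\langle w_l,v_{r_l}\rangle$. In the weight-decay case, the loss of a fact $(s,i,y)$ equals $\ell(yh(s,i))+\psi(s,i)$, where
$$\ell(z)=\log(1+e^{-z}),\qquad\psi(s,i)=-\log p_\theta(\{a_i^+,a_i^-\}\mid s,r_i)\ge0 .$$
In the max-margin case, set $\ell=\psi=0$ and $J=\frac12\|\theta\|^2$, and consider only feasible $\theta$. In both cases define
$$\Delta_\tau(z)=\ell(z)-\ell(z_\tau)+\alpha_\tau(z-z_\tau).$$
At the margin $z=yh(s,i)$ of any corpus fact,
$$\Delta_\tau(z)\ge\frac{\alpha_\tau}{12}\min\{(z-z_\tau)^2,1\}.\tag{5}$$
In the max-margin case this holds because $z\ge1$. In the weight-decay case it holds because $\ell$ is convex, $\ell'(z_\tau)=-\alpha_\tau$, and $\ell''\ge\alpha_\tau/6$ within distance $1$ of $z_\tau$.

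For a corpus subject $s$ of type $\tau=\{(i,y),(j,y')\}$, let $\bar v_\tau=\alpha_\tau(yw_i+y'w_j)$ and
$$E_s=\tfrac12\|v_s-\bar v_\tau\|^2+\sum_{(i,y)\in\tau}\big[\Delta_\tau(yh(s,i))+\psi(s,i)\big].$$
Finally, let $J_{\mathcal E}\ge0$ be the part of $J$ that comes from the facts in $\mathcal E$ and from the penalty on subjects outside the corpus.

### B.2 Proof of Theorem 1

**Lemma 1 (Decomposition of the objective).** *With $J_0=\sum_\tau2m_\tau(\ell(z_\tau)+\alpha_\tau z_\tau)$,*
$$J-J_0=\sum_sE_s+\frac12\sum_\tau(m_\tau^*-m_\tau)\|\bar v_\tau\|^2+\frac14\sum_l\|c_l\|^2+\frac12\sum_l\|v_{r_l}\|^2+J_{\mathcal E}.\tag{6}$$
*Moreover $J_0=\tilde O(\kappa)$, and every solution has $J-J_0=\tilde O(1)$.*

*Proof.* For each corpus fact, substitute
$$\ell(z)=\ell(z_\tau)+\alpha_\tau z_\tau-\alpha_\tau z+\Delta_\tau(z),\qquad z=y\langle w_i,v_s\rangle+yb_i .$$
The terms containing $b_i$ cancel between $\tau$ and $-\tau$. The remaining linear terms of subject $s$ sum to $-\langle\bar v_\tau,v_s\rangle$. Together with $\frac12\|v_s\|^2$, they equal $\frac12\|v_s-\bar v_\tau\|^2-\frac12\|\bar v_\tau\|^2$.

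The penalty on the output rows is $\frac14\sum_l(\|w_l\|^2+\|c_l\|^2)$. Summing over the four sign patterns of each pair of relations gives
$$\frac12\sum_\tau m_\tau^*\|\bar v_\tau\|^2=\frac1{16(R-1)}\sum_{i<j}4\big(\|w_i\|^2+\|w_j\|^2\big)=\frac14\sum_l\|w_l\|^2 .$$
This proves (6). The bound on $J_0$ follows from (4) and $\ell(z_\tau)\le2\alpha_\tau$.

It remains to exhibit one admissible point with $J-J_0=\tilde O(1)$. For a corpus subject of type $\tau$, put $\xi_s=\xi_\tau$. For any other subject, let $\xi_s$ be the shortest vector with $\langle u_i,\xi_s\rangle=y$ for all its facts $(s,i,y)$, so that $\|\xi_s\|^2\le K/\gamma$. Embed $\mathbb R^K$ in $\mathbb R^{d_h}$, and take orthonormal vectors $e_1,\dots,e_R$ orthogonal to it. With $\mathcal D=\mathcal C\cup\mathcal E$ and $\beta_0=\max_s\|\xi_s\|+\log(2R|\mathcal D|)=\tilde O(1)$, set
$$o_{a_l^\pm}=\pm\tfrac12\sqrt\kappa\,u_l+\sqrt{\beta_0}\,e_l,\qquad v_{r_l}=\sqrt{\beta_0}\,e_l,\qquad v_s=\xi_s/\sqrt\kappa .$$
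Corpus facts have margin $z_\tau$ within their relation, and facts in $\mathcal E$ have margin $1$. Every training answer leads the answers of other relations by at least $\log(2R|\mathcal D|)$. So the point is feasible in the max-margin case, and the terms $\psi$ sum to at most $1$ in the weight-decay case. Also $v_s=\bar v_\tau$ for corpus subjects. Each of the five terms in (6) is therefore $\tilde O(1)$. ∎

Now fix a solution. All terms in (6) are nonnegative, so $\|c_l\|$ and $\|v_{r_l}\|$ are $\tilde O(1)$. Also $\|w_l\|^2\le4J=\tilde O(\kappa)$. By (4), every type $\tau$ has a *representative* subject $s$ with $E_s=\tilde O(\kappa^{-2})$. By (4) and (5), it satisfies, for $(i,y)\in\tau$,
$$\|v_s-\bar v_\tau\|=\tilde O(\kappa^{-1}),\qquad yh(s,i)=z_\tau+\tilde O(\kappa^{-1/2}),\qquad\psi(s,i)=\tilde O(\kappa^{-2}).\tag{7}$$

**Lemma 2 (The learned Gram matrix).** *Part (a) holds for all $i,j\in[R]$, and part (c) holds.*

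*Proof.* For $\tau=\{(i,y),(j,y')\}$, the first two estimates in (7) give
$$\alpha_\tau\big(\|w_i\|^2+yy'\langle w_i,w_j\rangle\big)+yb_i=\alpha_\tau\kappa(1+yy'\rho_{ij})+\tilde O(\kappa^{-1/2}).$$
Subtracting the same equation for $-\tau$ yields $b_i=\tilde O(\kappa^{-1/2})$. Dividing by $\alpha_\tau\kappa\ge1/4$ then gives
$$\big(\|w_i\|^2\pm\langle w_i,w_j\rangle\big)/\kappa=1\pm\rho_{ij}+\tilde O(\kappa^{-1/2})$$
for both signs. Adding and subtracting proves (a). Part (c) follows from (a) and the bounds on $c_l$ and $v_{r_l}$. ∎

**Lemma 3 (Answers of other relations lose).** *Part (b) holds.*

*Proof.* Fix $i\in[K]$ and $a=a_l^{y'}$ with $l\ne i$. Put $\beta=\langle c_i/2-o_a,v_{r_i}\rangle$. For every $v$ of norm $\tilde O(\kappa^{-1/2})$, Lemma 2 gives
$$\langle o_{a_i^y}-o_a,v+v_{r_i}\rangle=\beta+\tfrac y2\langle w_i,v\rangle-\tfrac{y'}2\langle w_l,v\rangle+\tilde O(\kappa^{-1/2}).\tag{8}$$

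We first bound $\beta$ from below. Let $s$ represent a type $\tau$ containing $(i,y)$. Then $\|v_s\|=\tilde O(\kappa^{-1/2})$, and $\langle w_j,v_s\rangle=\langle u_j,\xi_\tau\rangle+\tilde O(\kappa^{-1/2})$ for all $j$. At $v=v_s$, the left side of (8) is at least $\mu$. In the max-margin case this is a constraint. In the weight-decay case, (7) shows that $a_i^y$ has probability at least $1/4$, while $a$ has probability $\tilde O(\kappa^{-2})$. Using both $\tau$ and $-\tau$, we obtain
$$\beta\ge\mu+\tfrac12\big(|\langle u_l,\xi_\tau\rangle|-z_\tau\big)-\tilde O(\kappa^{-1/2}).\tag{9}$$

Let $\omega=(1-\rho_{il}^2)^{1/2}$, which is at least $\sin\vartheta$ by (3). Choose $u'\in\mathcal B_i$ with $|\langle u_l,u'\rangle|\ge\omega/\sqrt K$ and $\rho_{il}\langle u_l,u'\rangle\le0$. Let $j$ be the corresponding neighbor of $i$, and take $\tau=\{(i,+),(j,-)\}$. Then $\xi_\tau=z_\tau(u_i-\cot(\vartheta/2)\,u')$. Since $\cot(\vartheta/2)\ge9B\sqrt K$ and $|\rho_{il}|+\omega\ge1$,
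$$|\langle u_l,\xi_\tau\rangle|\ge z_\tau(|\rho_{il}|+9B\omega)\ge z_\tau(1+8B\omega).$$
By (4) and (9), $\beta\ge\mu+2B\mu\omega-\tilde O(\kappa^{-1/2})$.

Finally, Lemma 2 gives $\|w_l-\rho_{il}w_i\|\le2\omega\sqrt\kappa$. For $\|v\|\le B\mu/\sqrt\kappa$, it follows that $|\langle w_l,v\rangle|\le|\langle w_i,v\rangle|+2B\mu\omega$. The maximum of (8) over $y$ is therefore at least $\mu+B\mu\omega-\tilde O(\kappa^{-1/2})\ge\mu$. ∎

This completes the proof of Theorem 1.

## C Proof of Section 3.2

**Definition 1.** A *cone program* of complexity $\Lambda$ for $F$ is an encoding with at most $\Lambda$ relations, together with a unit vector $g_i$ for each of them, such that for every $x$:

1. $F(x)g_q$ is a nonnegative combination of $\{g_i:i\in I(x)\}$;
2. some $\phi$ with $\|\phi\|\le\Lambda$ satisfies $\langle g_i,\phi\rangle\ge1$ for all $i\in I(x)$.

Lemma 4 shows that every optimum evaluates a cone program. Lemmas 5 and 6 construct cone programs of the complexity claimed in Theorem 2.

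**Lemma 4.** *If $F$ has a cone program of complexity $\Lambda$, then the conclusion of Theorem 2 holds with this $\Lambda$.*

*Proof.* Let $K\le\Lambda$ be the number of vectors, and let $R=2K^2-K$. Apply Theorem 1 with
$$B=3\Lambda+3R,\qquad\gamma=(16\Lambda B)^{-2},\qquad N=mK,\qquad\rho_{ij}=(1-\gamma)\langle g_i,g_j\rangle+\gamma\mathbb 1[i=j].$$
Fix a solution and a new subject $s$ with input $x$.

*A competitor for $v_s$.* Take the shortest $\phi$ in condition 2. Its KKT conditions give $\phi=\sum_{i\in I(x)}\lambda_ig_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=\|\phi\|^2\le\Lambda^2$. Hence $(\rho\lambda)_i\ge3/4$ on $I(x)$, and $\lambda^\top\rho\lambda\le\Lambda^2+\gamma\Lambda^4\le2\Lambda^2$. Put
$$\hat v=\frac{2\mu}\kappa\sum_{i\in I(x)}\lambda_iw_i .$$
By Theorem 1(a), $\|\hat v\|\le3\Lambda\mu/\sqrt\kappa$ and $\langle w_i,\hat v+v_{r_i}\rangle\ge\mu$ on $I(x)$. By Theorem 1(b), replacing $v_s$ with $\hat v$ makes each training answer of $s$ lead all other answers by $\mu$. The replacement affects no other subject.

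*Consequences of optimality.* In the max-margin case the replacement is feasible, so $\|v_s\|\le\|\hat v\|$. In the weight-decay case it gives each fact of $s$ a loss of at most $2R/\kappa$, so
$$\tfrac12\|v_s\|^2+\sum_{i\in I(x)}\ell(h(s,i))\le\frac{\frac92\Lambda^2\mu^2+2R^2+1}{\kappa}\le\frac{B^2\mu^2}{2\kappa}.$$
In both cases,
$$\|v_s\|\le B\mu/\sqrt\kappa,\qquad h(s,i)\ge\tfrac34\mu\quad\text{for }i\in I(x).\tag{10}$$

*The query.* Let $y=F(x)$, and write $yg_q=\sum_{i\in I(x)}\pi_ig_i$ with $\pi_i\ge0$. The triangle inequality gives $\sum_i\pi_i\ge1$, and pairing with $\phi$ gives $\sum_i\pi_i\le\Lambda$. By Theorem 1(a), the residual $e=yw_q-\sum_i\pi_iw_i$ satisfies
$$\|e\|^2/\kappa=\gamma(1+\|\pi\|^2)+\tilde O(\kappa^{-1/2})\le4\gamma\Lambda^2 .$$
By (10), $|\langle e,v_s\rangle|\le2\sqrt\gamma\,\Lambda B\mu=\mu/8$. Therefore
$$y\,h(s,q)=\sum_i\pi_ih(s,i)+\langle e,v_s\rangle+\tilde O(\kappa^{-1/2})\ge\mu/2 .$$
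Theorem 1(b) now shows that $a_q^y$ leads every other answer by at least $\mu/2$. In the weight-decay case its probability is at least $1-2R\kappa^{-1/2}$, which is at least $1-\varepsilon$ once $\kappa\ge(2R/\varepsilon)^2$. ∎

**Definition 2.** A *robust derivation system* of height $D\ge1$ for $F$ has finitely many claims, arranged in levels $0,\dots,D$. For each $x$, every claim is true or false. The truth of level-$0$ claims does not depend on $x$. There are two level-$D$ claims $C_+,C_-$, and $C_y$ is true exactly when $F(x)=y$.

A *rule* has a conclusion at some level $t\ge1$, a nonempty list of premises at level $t-1$, and at most one literal $(j,b)$. It is *enabled* if it has no literal or if $x_j=b$. With $H=5D+4$, we require for every $x$:

- **Completeness.** Each true claim of positive level is the conclusion of an enabled rule whose premises are all true.
- **Robustness.** If an enabled rule has a false conclusion, then at most a $1/H$ fraction of its premises are true.

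**Lemma 5.** *A robust derivation system yields a cone program whose complexity is polynomial in $n$, $D$ and the number of claims and rules.*

*Proof.* Use one coordinate for each claim, one for each literal, and one for $q$. The literal and query relations get their coordinate vectors. The auxiliary relations get the following vectors:

- $e_C$, for each true claim $C$ of level $0$;
- $e_C-\operatorname{avg}_{C'}e_{C'}-e_{(j,b)}$, for each rule with conclusion $C$, premises $C'$ and literal $(j,b)$, with the last term omitted if there is no literal;
- $ye_q-e_{C_y}$, for $y=\pm1$.

All norms lie in $[1,2]$. It therefore suffices to verify Definition 1 before normalizing, and then to double $\phi$.

By completeness and induction on the level, $e_C$ lies in the cone generated by $I(x)$ for every true claim $C$. For $y=F(x)$, so does $ye_q=(ye_q-e_{C_y})+e_{C_y}$. This is condition 1.

For condition 2, set $\phi_q=F(x)(2D+2)$. For literals and for claims $C$ of level $t$, set
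$$\phi_{(j,b)}=\begin{cases}1&x_j=b,\\-H&x_j\ne b,\end{cases}\qquad\phi_C=\begin{cases}2t+1&C\text{ true},\\3t+1-H&C\text{ false}.\end{cases}$$
The true literals, the level-$0$ vectors and both vectors $ye_q-e_{C_y}$ have inner product $1$ with $\phi$.

Consider a rule whose conclusion has level $t$. Each premise has value at most $2t-1$. There are three cases.

- If the conclusion is true, the inner product is at least $(2t+1)-(2t-1)-1=1$.
- If the conclusion is false and the rule is not enabled, it is at least $(3t+1-H)-(2t-1)+H\ge1$.
- If the conclusion is false and the rule is enabled, robustness bounds the average premise by $(3t-2-H)+1$. The inner product is at least $(3t+1-H)-(3t-1-H)-1=1$.

Every entry of $\phi$ has absolute value at most $H$, which gives the norm bound. ∎

**Lemma 6.** *A layered branching program of size $S$ has a robust derivation system with $O(S)$ claims and rules. A circuit of size $S$ has one with $S^{O(\log S)}$ claims and rules. Both have height $O(S)$.*

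*Proof.* For a branching program, use the claims "the computation on $x$ visits this node", with the two sinks as $C_\pm$. Each edge gives a rule whose premise is its tail, whose conclusion is its head, and whose literal is its label. Completeness is clear. An enabled rule with a false conclusion has a false premise.

For a circuit, we may assume that all gates are NAND gates of fan-in two, at the cost of a constant factor in $S$. Let $x_1,\dots,x_S$ be the values of the inputs and gates in topological order. The inputs come first, and $x_S=1$ exactly when $F(x)=+1$.

Put $D=S$ and $k=\lceil\log_2S\rceil$, and choose a prime $p\in[2kH,4kH]$. Assign distinct points $z_1,\dots,z_S\in\{0,1\}^k\subset\mathbb F_p^k$. Let $\chi_j$ be the multilinear polynomial that equals $1$ at $z_j$ and $0$ elsewhere on $\{0,1\}^k$, and set
$$P_t=\sum_{j\le t}x_j\chi_j .$$
For $z\in\mathbb F_p^k$ and $c\in\mathbb F_p$, the level-$t$ claim $(t,z,c)$ asserts that $P_t(z)=c$. Since $P_0=0$, level $0$ does not depend on $x$. Take $C_+=(S,z_S,1)$ and $C_-=(S,z_S,0)$.

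For $t\le n$ and each bit $b$, the claim $(t,z,c)$ has a rule with literal $(t,b)$ and the single premise $(t-1,z,c-b\chi_t(z))$. When this rule is enabled, its premise and conclusion are equivalent.

For $t>n$, write $x_t=1-x_jx_{j'}$ with $j,j'<t$. Let $\zeta:\mathbb F_p\to\mathbb F_p^k$ be the curve of degree at most two with $\zeta(0)=z$, $\zeta(1)=z_j$ and $\zeta(2)=z_{j'}$. For every univariate polynomial $Q$ of degree at most $2k$ such that
$$c=Q(0)+\big(1-Q(1)Q(2)\big)\chi_t(z),\tag{11}$$
include a rule with conclusion $(t,z,c)$ and premises $(t-1,\zeta(u),Q(u))$ for $u\in\mathbb F_p$.

The polynomial $Q^*=P_{t-1}\circ\zeta$ has degree at most $2k$, and it satisfies (11) exactly when the conclusion is true. This gives completeness. If the conclusion is false, then every $Q$ satisfying (11) differs from $Q^*$. The two agree on at most $2k\le p/H$ points, which gives robustness.

The number of claims and rules is $O(Sp^{3k+1})=S^{O(\log S)}$. ∎

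Lemmas 4–6 prove Theorem 2.

## D Proof of Section 3.3

We first encode the circuit in a correlation matrix. Lemma 7 analyzes an idealized firing process on this matrix, and Lemma 8 reduces fine-tuning to a recursion that tracks the process.

### D.1 The correlation matrix

Replace each gate by two gates, computing its value and its negation. This is possible without negated wires, because "fewer than $k$ of $k'$ wires carry $1$" means "at least $k'-k+1$ of their negations carry $1$". The result is a monotone threshold circuit over the $2n$ literals, of depth $L$ and size $O(S)$. It has gates $g_+,g_-$ such that $g_y$ is true exactly when $F(x)=y$. Let $M$ be its size plus one, and put $\nu=1/(24M)$. We may take all thresholds to lie in $[0,M]$.

Each gate $g$ gets two relations, called *units*. The *detector* $g$ has the threshold $k_g$ of the gate, and the *relay* $g'$ has threshold $k_{g'}=M$. Let $\mathcal U$ be the set of units. The auxiliary set $I_0$ consists of $\mathcal U$ and $Q=144|\mathcal U|$ *offset* relations. Including the literals and the query, there are $K=O(S)$ relations.

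Define a symmetric nonnegative matrix $A$ on units and literals as follows.

- For each gate $g$, set $A_{gg'}=M$.
- Each wire from a gate $g_1$ to a gate $g$ adds $1$ to $A_{g_1'g}$.
- Each wire from a literal to a gate $g$ adds $2$ to the entry between that literal and the detector $g$.

The row sums of $A$ are at most $3M$. For a unit $i$, put
$$\zeta_i=2-\nu\sum_{j\in\mathcal U}A_{ij}-\nu(2k_i-1),\qquad\text{so that }|\zeta_i|\le3 .$$

Let $\rho$ be the symmetric matrix with unit diagonal whose only other nonzero entries are:

- $\rho_{ij}=-\nu A_{ij}$, among units and literals;
- $\rho_{ij}=-\zeta_i/Q$, for a unit $i$ and an offset $j$;
- $\rho_{q,g_+'}=\nu$ and $\rho_{q,g_-'}=-\nu$.

These three parts have operator norms at most $1/8$, $\|\zeta\|/\sqrt Q\le1/4$ and $\sqrt2\,\nu\le1/8$. Hence $\rho\succeq I/2$.

### D.2 The firing process

Fix $x$. For $X\subseteq\mathcal U$ and $i\in\mathcal U$, define
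$$\mathrm{in}_i(X)=\sum_{j\in X}A_{ij}+\frac12\sum_{j\text{ a true literal}}A_{ij},\qquad Y^X=\tfrac12\mathbf 1_{I(x)}+\mathbf 1_X\in\mathbb R^K .$$
The number $\mathrm{in}_i(X)$ is an integer in $[0,3M]$. Let $X_1=\emptyset$ and $X_{t+1}=X_t\cup\{i\in\mathcal U:\mathrm{in}_i(X_t)\ge k_i\}$.

**Lemma 7.**

*(i) For $t\ge2L+1$, the set $X_t$ consists exactly of the units of true gates.*

*(ii) For $i\in I(x)$, the number $((I+\rho)Y^X)_i$ has absolute value at least $\nu/2$. It is negative exactly when $i\in\mathcal U\setminus X$ and $\mathrm{in}_i(X)\ge k_i$.*

*(iii) For $t\ge2L+1$, we have $((I+\rho)Y^{X_t})_q=\nu F(x)$.*

*Proof.* (i) By induction on $j$, a true gate of depth $j$ has its detector in $X_{2j}$ and its relay in $X_{2j+1}$.

Suppose that a unit of a false gate enters, and consider the first step at which this happens. If the unit is a detector, its relay has not yet entered. Its input then comes only from true literals and from relays of true predecessors, and so is below its threshold. If the unit is a relay, its detector has not yet entered, and its other neighbors have total weight less than $M$. Both cases are impossible.

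(ii) For a unit $i$, the choice of $\zeta_i$ gives
$$((I+\rho)Y^X)_i=2\cdot\mathbb 1[i\in X]+\nu\big(k_i-\tfrac12-\mathrm{in}_i(X)\big).$$
For $i\in X$ this is at least $1$. For $i\notin X$ the claim follows from integrality. For a true literal the value is at least $1-\frac32\cdot3M\nu\ge\frac12$. For an offset it is at least $1-\frac92|\mathcal U|/Q\ge\frac12$.

(iii) The query coordinate equals $\nu(\mathbb 1[g_+'\in X_t]-\mathbb 1[g_-'\in X_t])$. Apply (i). ∎

### D.3 Proof of Theorem 3

Set
$$\epsilon_0=\frac\nu{16KT},\qquad\Gamma_0=\frac4\nu\log\frac4{\varepsilon\epsilon_0},\qquad B=5KTS\Gamma_0 .$$
Let $\mathcal C$ be the weight-decay corpus of Theorem 1 for this $\rho$ and $B$, with $\gamma=1/2$, $N=0$, and $\kappa$ a large enough polynomial in $S,T,1/\varepsilon$. Put $\eta_0=\Gamma_0/\kappa$ and $\Gamma=\eta\kappa\in[\Gamma_0,S\Gamma_0]$.

Let $h_i(t)$ be the margin $h(s,i)$ after $t$ steps. Define $Y(t)\in\mathbb R^K$ by $Y(0)=0$ and
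$$Y_i(t+1)=Y_i(t)+\sigma(-h_i(t))\,\mathbb 1[i\in I(x)].$$

**Lemma 8 (Reduced dynamics).** *For $0\le t\le T$ and $i\in[K]$,*
$$h_i(t)=\Gamma\big((I+\rho)Y(t)\big)_i+\tilde O(\kappa^{-1/2}).$$
*On the prompt $(s,r_i)$, the answers of other relations have total probability $\tilde O(\kappa^{-1})$.*

*Proof.* Parameters without a time argument are the pretrained ones. Setting $v_s$ to zero would lower the pretraining objective by $\frac12\|v_s\|^2$. Hence $\|v_s\|\le\sqrt2/|\mathcal C|\le\sqrt2/\kappa$. By Theorem 1(c), $\|o_a\|\le0.8\sqrt\kappa$ for all $a$.

Write $p_i(a)=p_{\theta_t}(a\mid s,r_i)$ and $G_i(t)=\sum_ap_i(a)\big(o_{a_i^+}(t)-o_a(t)\big)$. One step makes the following changes, with $i$ ranging over $I(x)$:

- it adds $\eta\sum_iG_i(t)$ to $v_s(t)$;
- it adds $\eta G_i(t)$ to $v_{r_i}(t)$;
- it adds $\eta\sum_i\big(\mathbb 1[a=a_i^+]-p_i(a)\big)\big(v_s(t)+v_{r_i}(t)\big)$ to $o_a(t)$.

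For $i\in[K]$, let $\delta_i(t)=v_s(t)+v_{r_i}(t)-v_{r_i}$. Suppose that all output rows have norm at most $\sqrt\kappa$ before time $t$. Then $\|G_i\|\le2\sqrt\kappa$ before time $t$. So, up to and including time $t$,
$$\|\delta_i\|\le\frac{\sqrt2}\kappa+\frac{2(K+1)T\Gamma}{\sqrt\kappa}\le\frac B{\sqrt\kappa}.$$
The prompt vectors $v_{r_i}+\delta_i$ thus have norm $\tilde O(1)$, and therefore $\|o_a(t)-o_a\|=\tilde O(\kappa^{-1})$. In particular the supposition holds at time $t$. By induction, these bounds hold for all $t\le T$.

The logits at time $t$ are consequently $\langle o_a,v_{r_i}+\delta_i(t)\rangle+\tilde O(\kappa^{-1})$. Theorem 1(b), with $\mu=\log\kappa$, gives the claim about other relations. It follows that $G_i(t)=\sigma(-h_i(t))\,w_i+\tilde O(\kappa^{-1/2})$. Summing the updates,
$$\delta_i(t)=\eta\Big(Y_i(t)w_i+\sum_jY_j(t)w_j\Big)+\tilde O(\kappa^{-1}).$$
Take the inner product with $w_i$ and apply Theorem 1(a). ∎

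**Proof of part 1.** We show by induction that
$$\|Y(t)-Y^{X_t}\|_\infty\le t\epsilon_0\qquad\text{for }1\le t\le T .$$
This holds at $t=1$, because $h_i(0)=\tilde O(\kappa^{-1/2})$ and $\sigma(0)=1/2$.

Assume it at time $t$. The absolute row sums of $I+\rho$ are at most $2K$. By Lemma 8, for every $i\in[K]$,
$$\big|h_i(t)/\Gamma-((I+\rho)Y^{X_t})_i\big|\le2KT\epsilon_0+\tilde O(\kappa^{-1/2})\le\nu/4.\tag{12}$$
By Lemma 7(ii), every $i\in I(x)$ has $|h_i(t)|\ge\Gamma\nu/4$, and $h_i(t)<0$ exactly when $i\in X_{t+1}\setminus X_t$. So $\sigma(-h_i(t))$ differs from the indicator of this event by at most $e^{-\Gamma\nu/4}\le\varepsilon\epsilon_0/4$. This completes the induction.

Now let $2L+1\le t\le T$. Then $X_{t+1}=X_t$, so $h_i(t)\ge\Gamma\nu/4$ for every injected fact. By (12) and Lemma 7(iii), also $F(x)h_q(t)\ge\frac34\Gamma\nu$. By Lemma 8, each of the corresponding answers has probability at least $1-\varepsilon/4-\tilde O(\kappa^{-1})\ge1-\varepsilon$.

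**Proof of part 2.** Exchange $a_l^+$ with $a_l^-$ for every $l$, and exchange the subjects of each type $\tau$ with those of type $-\tau$. This preserves the corpus. The non-factorized objective is strongly convex, so its unique minimizer is invariant under the exchange. In particular, rows $a_q^+$ and $a_q^-$ of $W$ agree in the column of $s$ and in every relation column.

Neither answer is a label during fine-tuning. As long as the two rows agree in these columns, the two answers have equal probability on every prompt about $s$, and so the rows receive equal updates. The agreement therefore persists. ∎

### D.4 Proof of Theorem 4

Here "poly" means polynomial in $|\mathcal D|$, $d_h$ and $T$. Comparing the pretrained parameter with $\theta=0$ gives $\|\theta_0\|^2\le2|\mathcal D|\log(2R)+2$.

The fine-tuning gradient has norm at most $\mathrm{poly}\cdot\|\theta\|$, and the Hessian has norm at most $\mathrm{poly}\cdot(1+\|\theta\|^2)$. So all iterates lie in a ball of radius $2^{\mathrm{poly}}$, and the update map is $2^{\mathrm{poly}}$-Lipschitz on the ball of twice that radius. Computing each step with polynomially many bits of precision therefore gives the final probabilities to within $1/10$.

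Hard-wire a rounding of $\theta_0$. The input bits only select which terms enter the gradient. Each step consists of a constant number of stages of sums, products, comparisons, divisions and exponentials. Iterated addition, iterated multiplication, comparison and division of numbers with polynomially many bits have constant-depth, polynomial-size threshold circuits (Hesse et al., 2002).

For the softmax, subtract the largest logit and discard arguments below $-\mathrm{poly}$. The remaining exponentials are approximated to the required precision by Taylor polynomials of polynomial degree, which use the same operations.

Each step thus has constant depth and polynomial size. Compose $T$ steps, and compare the probability of $a_q^+$ with $1/2$. The resulting circuit computes $F$. ∎
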